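\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,algorithm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\ba{\bm a}\def\bb{\bm b}\def\bd{\bm d}\def\be{\bm e}\def\bff{\bm f}
\def\bg{\bm g}\def\bh{\bm h}\def\bo{\bm o}\def\bp{\bm p}\def\br{\bm r}
\def\bs{\bm s}\def\bu{\bm u}\def\bv{\bm v}\def\bw{\bm w}\def\bx{\bm x}
\def\by{\bm y}\def\bz{\bm z}\def\bmu{\bm\mu}\def\bom{\bm\omega}
\def\bze{\bm\zeta}\def\bvt{\bm\vartheta}
\def\BA{\bm A}\def\BB{\bm B}\def\BC{\bm C}\def\BG{\bm G}\def\BI{\bm I}
\def\BM{\bm M}\def\BP{\bm P}\def\BS{\bm S}\def\BW{\bm W}\def\BZ{\bm Z}
\def\B{\mathcal B}\def\N{\mathcal N}\def\R{\mathbb R}\def\E{\mathbb E}
\def\la{\langle}\def\ra{\rangle}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\sign}{sign}

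\title{Solving a system of phaseless equations by matrix-vector products:\\ a sharp threshold in the condition number at the solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a real system $|\BA\bx|^2=\by$ can be solved with few products with $\BA$ and $\BA^\top$ if all we know is that its condition number at the solution is at most $\beta$. The answer changes at a constant $\beta_\star$, which is given by a scalar variational formula and lies between $\sqrt3$ and $2.225$. For fixed $\beta<\beta_\star$, a randomized algorithm solves every such system in $n$ unknowns to relative accuracy $\epsilon$ with $O(\log^2n\log(1/\epsilon))$ products. It needs neither a measurement model nor an initial guess. For fixed $\beta>\beta_\star$, every randomized algorithm needs $\Omega(n)$ products in the worst case to reach a certain constant accuracy, even with exact data and $O(n)$ equations. The threshold is not that of convex relaxation: PhaseLift can have more than one solution at condition numbers as small as $\sqrt2+o(1)$.
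\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the recovery of a nonzero vector $\bx\in\R^n$, up to sign, from
\begin{equation}\label{eq:problem}
|\BA\bx|^2=\by,\qquad \BA\in\R^{m\times n}.
\end{equation}
Put $\bb=\sqrt{\by}$, $\res(\bz)=\||\BA\bz|-\bb\|$ and $\dist(\bz,\bx)=\min_\pm\|\bz\pm\bx\|$. The condition number of \eqref{eq:problem} at its solution is
\begin{equation}\label{eq:cond}
\beta(\BA,\bx)=\|\BA\|\sup_{\bz\ne\pm\bx}\frac{\dist(\bz,\bx)}{\res(\bz)}.
\end{equation}
A bound on it says that, for this right hand side, a small residual implies a small error. Other signals need not even be identifiable.

For a linear system the corresponding quantity is the usual condition number. It determines how many matrix-vector products are needed, and the dependence is linear \cite{DEM}. For phaseless equations, fast algorithms have mostly been justified through a random model. With $O(n)$ Gaussian measurements, PhaseLift is exact \cite{CSV,CL}, and truncated gradient methods converge linearly from a spectral initial guess \cite{CC}. Cai and Wei \cite{CW} proved such a guarantee for a truncated Riemannian gradient descent that spends two products per iteration. Their proof isolates a restricted well conditioned property near the fixed solution. It also uses a weak correlation property and an accurate initial guess, both supplied by the Gaussian model. This suggests the question studied here: \emph{is good conditioning at the solution enough by itself?}

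Stability has been studied mainly through the uniform quantity $\sup_{\bx}\beta(\BA,\bx)$ \cite{BCMN,BW}. Xia, Xu and Xu \cite{XXX} showed that it is always at least $\sqrt{\pi/(\pi-2)}\approx1.659$, and that Gaussian matrices approach this value as $m/n$ grows. See \cite{SX} for low rank analogues. Deterministic guarantees for algorithms use other hypotheses. For example, Duchi and Ruan \cite{DR} obtain local convergence from $\ell_1$ stability of the intensities, and McRae \cite{McRae} obtains a benign landscape from two-sided $\ell_2$ bounds on the lifted operator. On the negative side, Celentano, Montanari and Wu \cite{CMW} bound the accuracy of a class of first order methods after a fixed number of iterations. We know of no earlier work that determines when \eqref{eq:cond} permits a fast solver.

\paragraph{Main contributions}
We identify a constant $\beta_\star\in[\sqrt3,2.225]$ at which the worst case number of products, for systems with $\beta(\BA,\bx)\le\beta$, jumps from polylogarithmic to linear in $n$. The lower bound is unconditional, allows unlimited computation between products, and has the optimal order, since $n$ products reveal $\BA$. The upper bound covers systems on which PhaseLift is not exact.

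The two bounds meet because they involve the same family of scalar models. If our algorithm cannot find a direction correlated with its error, then the system contains an approximate copy of one of these models. Conversely, each model can be realized by a random system on which no algorithm using few products finds such a direction.

\paragraph{Outline and notation}
Section~\ref{sec:alg} defines $\beta_\star$, describes the algorithm and states the main result. Section~\ref{sec:main} derives it from two key theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:end} lists open problems.

Vectors and matrices are bold, and $\ba_k^\top$ is the $k$-th row of $\BA$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\odot$ for the entrywise product. The vector $\bd_J$ equals $\bd$ on $J$ and vanishes elsewhere. Throughout, $n\ge2$ and $\gamma=\sqrt{2/\pi}$. An \emph{algorithm} is a measurable, possibly randomized, adaptive procedure in exact arithmetic. It knows $m,n,\by,\beta$, and it accesses $\BA$ only through \emph{products} $\bv\mapsto\BA\bv$ and $\bw\mapsto\BA^\top\bw$.

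\section{The threshold and a truncated search algorithm}\label{sec:alg}
\subsection{The scalar models}
Let $\nu$ be a finitely supported probability measure on $[0,1]$ other than the point mass $\delta_1$. Draw $t\sim\nu$, a sign $f\in\{\pm1\}$ with $\E[f\mid t]=t$, and an independent $g\sim\N(0,1)$. Put
\[
\sigma=\sqrt{1-t^2},\qquad q=\E t^2,\qquad v=\E\sigma^2=1-q.
\]
Here $f$ stands for a signed measurement and $t$ for its current prediction. Given $t$, the error $f-t$ has the same mean and variance as the noise $\sigma g$. For a \emph{test} $\theta=(a,c,s)\in\R^3$, let $U=at+c(f-t)+s\sigma g$ and
\begin{align*}
N_\nu(\theta)&=\E(|U|-1)^2,\\
D_\nu(\theta)&=\min_\pm\E(U\pm f)^2=\min_\pm\big\{(a\pm1)^2q+(c\pm1)^2v\big\}+s^2v.
\end{align*}
These are the squared residual and squared error of $U$. Define
\begin{equation}\label{eq:star}
\kappa(\nu)=\inf_{\theta:\,D_\nu(\theta)>0}\frac{N_\nu(\theta)}{D_\nu(\theta)},\qquad
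\kappa_\star=\sup_\nu\kappa(\nu),\qquad \beta_\star=\kappa_\star^{-1/2}.
\end{equation}

\subsection{The algorithm}
Suppose $\beta(\BA,\bx)\le\beta$. Taking $\bz$ near $\bx$ in \eqref{eq:cond} gives $\|\BA\bh\|\ge\|\BA\|\|\bh\|/\beta$ for all $\bh$. Divide $\BA$ by $\beta\|\BA\bv\|$, where $\bv$ is any unit vector, and rescale $\bx$ accordingly. At the cost of one product, we then have
\begin{equation}\label{eq:normal}
\|\BA\|\le1,\qquad\|\BA\bh\|\ge\beta^{-2}\|\bh\|,\qquad
\beta^{-2}\dist(\bz,\bx)\le\res(\bz)\le\dist(\bz,\bx).
\end{equation}
The algorithm uses positive constants $B_0,\tau,\rho,\delta$ and a finite set of tests $\Theta$. They depend only on $\beta$ and are chosen in Section~\ref{sec:progress}.

\begin{algorithm}[ht]
\caption{Truncated search}\label{alg:main}
Set $\bz_0=\bm0$. For $l=0,1,\dots$, as long as $\res(\bz_l)>0$:
\begin{enumerate}
\item Rescale $\bb$ and $\bz_l$ by a common factor so that $\res(\bz_l)=\beta^{-2}$.
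\item Grow a tree of depth $\lceil\delta^{-2}\rceil$ with root $\bz_l$. The children of a node $\bp$ are the vectors $\bp\pm\delta\bv$, with $\bv$ in the list returned by Algorithm~\ref{alg:dir} at $\bp$.
\item Let $\bz_{l+1}$ be a node of least residual, and undo the scaling.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Search directions at $\bp$}\label{alg:dir}
\begin{enumerate}
\item Compute $\bmu=\BA\bp$, and change the signs of rows so that $\bmu\ge0$. Put $\bd=\bb-\bmu$. Let $J=\emptyset$ if $\|\bb\|\le B_0$, and $J=\{k:|d_k|\le\tau b_k\}$ otherwise. Let $I=J^c$.
\item For $k\in I$ and $\theta=(a,c,s)\in\Theta$, put $\tilde\mu_k=\min(\mu_k,b_k)$, $\tilde\sigma_k=(b_k^2-\tilde\mu_k^2)^{1/2}$,
\[
\Psi_k^\theta(f)=\E_g\big(|a\tilde\mu_k+c(f-\tilde\mu_k)+s\tilde\sigma_kg|-b_k\big)^2,\qquad
\psi_k^\theta=\frac{\Psi^\theta_k(b_k)-\Psi^\theta_k(-b_k)}{2b_k},
\]
with $\psi_k^\theta=0$ if $b_k=0$. Extend these vectors by zero on $J$. List $\BA^\top\bd_J$, $\BA^\top\tilde\bmu$ and all $\BA^\top\bm\psi^\theta$.
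\item For each multiple $W\in[0,1]$ of $\rho/4$, run the procedure of Lemma~\ref{lem:mmw} on
\begin{equation}\label{eq:B}
\B(\BP)=\Big((\ba_k^\top\BP\ba_k)_{k\in I},\ \sum_{k\in J}\ba_k^\top\BP\ba_k\Big),\qquad
\bw=\big((b_k^2-\mu_k^2)_{k\in I},\ W\big).
\end{equation}
From its output $(\bom,\bar\BP)$, list $\sum_{k\in I}\omega_k\mu_k\ba_k$ and an orthonormal set of eigenvectors for all eigenvalues of $\bar\BP$ that are at least $\rho/16$.
\item Return the nonzero listed vectors, normalized to unit length.
\end{enumerate}
\end{algorithm}

The truncation in step 1 of Algorithm~\ref{alg:dir} merges the equations that are already fitted to small relative error. This keeps the analysis uniform as the error tends to zero. Step 3 tries to explain the lifted residual by a positive semidefinite matrix with no large eigenvalue. If there is no such matrix, this step produces a useful direction. If there is one, it serves as the covariance of the noise in a scalar model, and we show that step 2 then produces a useful direction.

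\subsection{Main result}
\begin{theorem}[Main result]\label{thm:main}
The constant in \eqref{eq:star} satisfies $\sqrt3\le\beta_\star\le(1-\sqrt{2/\pi})^{-1/2}<2.225$, and the following hold for real systems.
\begin{enumerate}
\item[(i)] Let $1\le\beta<\beta_\star$. There is $C=C(\beta)$ such that, for all $m,n$, all $\epsilon\in(0,1/2)$ and every system with $\beta(\BA,\bx)\le\beta$, Algorithm~\ref{alg:main} finds $\bz$ with $\dist(\bz,\bx)\le\epsilon\|\bx\|$ within $C\log^2n\log(1/\epsilon)$ products, with probability at least $1-\epsilon$.
\item[(ii)] Let $\beta>\beta_\star$. There are $c,\epsilon_0>0$ and an integer $C$, depending only on $\beta$, with the following property for all large $n$ and $m=Cn$. For every algorithm using at most $cn$ products, there is a system with $\beta(\BA,\bx)\le\beta$ on which its output satisfies $\dist(\bz,\bx)\ge\epsilon_0\|\bx\|$ with probability at least $0.9$.
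\end{enumerate}
\end{theorem}

\begin{proposition}[PhaseLift is not exact below the threshold]\label{prop:lift}
For every $\beta>\sqrt2$ there is a system with $\beta(\BA,\bx)\le\beta$ for which $\{\BZ\succeq0:\ba_k^\top\BZ\ba_k=y_k\text{ for all }k\}$ has more than one element, and all its elements have the same trace.
\end{proposition}

We add some comments on scope and on the origin of the methods.
\begin{itemize}
\item Since $1.659<\sqrt3$, part (i) and \cite{XXX} cover, with high probability, all signals at once for a Gaussian matrix with $m/n$ a large enough constant. They still do so after an arbitrary perturbation of $\BA$ of norm $0.01\|\BA\|$.
\item The tree search makes $C(\beta)$ very large. Algorithm~\ref{alg:main} locates the threshold and is not proposed as a practical solver.
\item The upper bound uses matrix multiplicative weights with a Gaussian sketch \cite{AK} and Gaussian rounding \cite{Nes}. Its progress argument is an energy increment of the kind used for regularity and multicalibration \cite{TTV,HKRR}. Turning the obstruction to an algorithm into a matching hard instance is in the spirit of \cite{Rag}.
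\item The lower bound builds on the hidden random matrix and truncated likelihood arguments of \cite{SER,BHSW}. For $\nu=\delta_0$, the hard system is the planted Boolean vector model studied in \cite{GJJPR}.
\end{itemize}

\section{Proof of the main theorem}\label{sec:main}
The bounds on $\beta_\star$ are proved in Lemma~\ref{lem:bounds}. The rest depends on the following three statements.

\begin{theorem}[Progress]\label{thm:progress}
Let $1\le\beta<\beta_\star$. The parameters $B_0,\tau,\rho,\delta,\Theta$ can be chosen so that the following holds for each $p_0>0$. Algorithm~\ref{alg:dir} uses $O_{\beta,p_0}(\log^2n)$ products and returns $O_\beta(1)$ unit vectors. If $\beta(\BA,\bx)\le\beta$, \eqref{eq:normal} holds and $1/(2\beta^2)\le\|\bx-\bp\|\le1$, then with probability at least $1-p_0$ one of these vectors satisfies $|\la\bv,\bx-\bp\ra|\ge\delta$.
\end{theorem}

\begin{theorem}[Hidden column]\label{thm:hidden}
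For $K,C_0\ge1$ and $\eta>0$ there is $c>0$ such that the following holds for all large $n$ and $n\le m\le C_0n$. Let $\bu\in\R^m$ have independent entries with mean $0$, variance $1$ and $|u_k|\le K$. Independently, let $\be$ be uniform on $S^{n-1}$ and let $\BG\in\R^{m\times n}$ be standard Gaussian. Put
\begin{equation}\label{eq:hidden}
\BB=\bu\be^\top+\BG(\BI-\be\be^\top).
\end{equation}
If $\bz$ is computed from at most $cn$ adaptive products with $\BB$ and $\BB^\top$, then $\la\bz,\be\ra^2\le\eta\|\bz\|^2$ with probability at least $0.95$.
\end{theorem}

To realize a scalar model $\nu$, draw $m$ independent copies $(t_k,f_k,\sigma_k)$. Let $u_k=(f_k-t_k)/\sigma_k$ if $t_k<1$, and let $u_k$ be a random sign otherwise. Given $\bm t$, this vector satisfies the hypotheses of Theorem~\ref{thm:hidden} with $K=K(\nu)$. Form $\BB$ as in \eqref{eq:hidden} with $n-1$ columns, and set
\begin{equation}\label{eq:hard}
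\BA=\frac1{\sqrt m}\Big[\frac{\bm t}{\sqrt q},\ \frac{\operatorname{diag}(\bm\sigma)\BB}{\sqrt v}\Big],\qquad\bx=(\sqrt q,\sqrt v\,\be).
\end{equation}
If $q=0$, omit the first column and coordinate and give $\BB$ all $n$ columns. Then $\|\bx\|=1$ and $\ba_k^\top\bx=f_k/\sqrt m$, so every $y_k$ equals $1/m$.

\begin{lemma}\label{lem:hard}
If $\kappa(\nu)>\beta^{-2}$ and $m=Cn$ with $C=C(\nu,\beta)$ large, then the system \eqref{eq:hard} has $\beta(\BA,\bx)\le\beta$ with probability tending to one.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $L=\lceil\delta^{-2}\rceil$ and $p_0=1/(2L)$. Each tree has a bounded number of nodes, so one iteration costs $O(\log^2n)$ products. After rescaling, \eqref{eq:normal} gives $\|\bx-\bz_l\|\le1$ for a suitable sign of $\bx$. If $|\la\bv,\bx-\bp\ra|\ge\delta$, then one of the children $\bp\pm\delta\bv$ has squared error at most $\|\bx-\bp\|^2-\delta^2$. Follow such children, using fresh randomness at each node. By Theorem~\ref{thm:progress}, with probability at least $1/2$ we reach a node with error below $1/(2\beta^2)$. Its residual is at most $\res(\bz_l)/2$.

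Thus each iteration halves the residual with conditional probability at least $1/2$, and no iteration increases it. Since $\res(\bm0)\le\|\bx\|$, it is enough to have $\lceil\log_2(\beta^2/\epsilon)\rceil$ halvings. By the Chernoff bound, these occur within $O_\beta(\log(1/\epsilon))$ iterations with probability at least $1-\epsilon$.

(ii) Choose $\nu$ with $\kappa(\nu)>\beta^{-2}$, and use the system \eqref{eq:hard}. Given $\bm t$, a product with $\BA$ or $\BA^\top$ can be simulated by one with $\BB$ or $\BB^\top$. Let $\bz'$ be the part of the output corresponding to the columns of $\BB$. By Theorem~\ref{thm:hidden}, $\la\bz',\be\ra^2\le\frac34\|\bz'\|^2$ with probability at least $0.95$. On that event, $\dist(\bz,\bx)\ge\sqrt v/2=:\epsilon_0$. By Lemma~\ref{lem:hard}, the system has $\beta(\BA,\bx)\le\beta$ with probability at least $1/2$. Hence on some such system the error is below $\epsilon_0$ with probability at most $0.1$.
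\end{proof}

\section{Proofs for Sections~\ref{sec:alg} and \ref{sec:main}}\label{sec:proofs}
\subsection{Properties of the scalar models}
\begin{lemma}\label{lem:bounds}
$1-\gamma=\kappa(\delta_0)\le\kappa_\star\le1/3$.
\end{lemma}
\begin{proof}
Let $M(t)=\E|t+\sqrt{1-t^2}\,g|$. Differentiation gives $M'(t)=\E[g^2\mathbf 1\{|g|\le t/\sqrt{1-t^2}\}]$. So $M$ is increasing and convex on $[0,1]$, and
\[
\gamma\le M(t)\le\gamma+(1-\gamma)t.
\]
For $\nu=\delta_0$, every $U$ has, up to signs, the form $\lambda(rf+\sqrt{1-r^2}\,g)$ with $\lambda\ge0$ and $r\in[0,1]$. Then $N_\nu=\lambda^2+1-2\lambda M(r)$ and $D_\nu=\lambda^2+1-2\lambda r$. Hence $N_\nu-(1-\gamma)D_\nu\ge\gamma(\lambda-1)^2\ge0$, with equality at $\lambda=1$, $r=0$.

For general $\nu$, the test $(1,0,1)$ gives
\begin{equation}\label{eq:smallq}
N_\nu=2-2\E M(t)\le2(1-\gamma),\qquad D_\nu=2(1-q).
\end{equation}
The ratio is below $1/3$ if $q\le1/3$. If $q\ge1/3$, take $U=(3t-f)/2$. Then $\E Uf\ge0$, so $D_\nu=9v/4$. Given $t$, the mean of $(|U|-1)^2$ is $(1-t)^2+\sigma^2/4$ for $t\ge1/3$, and $(1+15t^2)/4$ for $t\le1/3$. In both cases it is at most $3\sigma^2/4$. Thus $N_\nu\le D_\nu/3$.
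\end{proof}

When the error is small compared with the signal, we use tests with $a=1$ and normalize by the error. For $t\in[0,1)$ put
\[
R_t(c,s)=\sigma^{-2}\,\E\big[(|t+c(f-t)+s\sigma g|-1)^2\,\big|\,t\big],\qquad S(c,s)=(1-c)^2+s^2.
\]
As $t\uparrow1$, the outcome $f=1$ contributes $s^2$ in the limit, and $f=-1$ contributes $(|1-2c|-1)^2/4$. So $R_t$ converges pointwise to
\[
R_1(c,s)=s^2+\min(|c|,|1-c|)^2.
\]

\begin{lemma}\label{lem:tests}
Let $\kappa>\kappa_\star$.
\begin{enumerate}
\item[(a)] For each $v_0>0$ there are a finite set $\Theta_1\subset\R^3$ and $\Delta_1>0$ such that every $\nu$ with $v\ge v_0$ has a test $\theta\in\Theta_1$ with $N_\nu(\theta)\le\kappa D_\nu(\theta)-\Delta_1$.
\item[(b)] There are a finite set $\Theta_2\subset\R^2$ and $\Delta_2>0$ such that every finitely supported probability measure $\lambda$ on $[0,1]$ has a pair $(c,s)\in\Theta_2$ with $\int R_t(c,s)\,d\lambda\le\kappa S(c,s)-\Delta_2$.
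\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\kappa_\star<\kappa'<\kappa''<\min(\kappa,0.35)$. We first note that
\begin{equation}\label{eq:near}
|a-1|+|c-1|+|s|\le\tfrac1{20}\quad\Longrightarrow\quad N_\nu(\theta)\ge\tfrac34\E(U-f)^2.
\end{equation}
Indeed, in this range $Uf\ge\frac12+s\sigma gf$. Therefore $(U-f)^2-(|U|-1)^2=4(Uf)_-\le32(s\sigma g)^4$. The mean of the last quantity is at most $96s^4v\le\frac14\E(U-f)^2$.

(a) Choose $q_0\in(0,1)$ with $(1-\gamma)/(1-q_0)<\kappa'$. If $q\le q_0$, use the test in \eqref{eq:smallq}. Otherwise take $\theta$ with $N_\nu<\kappa'D_\nu$, choosing its sign so that $D_\nu=\E(U-f)^2$. Since
\[
\big((\E U^2)^{1/2}-1\big)^2\le N_\nu\le0.35(\E U^2+1),
\]
we have $a^2q+(c^2+s^2)v=\E U^2\le9$. So $\theta$ lies in a fixed bounded set. Also $D_\nu\ge\min(q_0,v_0)\|\theta-(1,1,0)\|^2$, which is bounded below by \eqref{eq:near}. Hence $\kappa D_\nu-N_\nu$ is bounded below by a positive constant. Both $\sqrt{N_\nu}$ and $\sqrt{D_\nu}$ are $1$-Lipschitz in $\theta$, so we may round $\theta$ to a fixed finite net.

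(b) First suppose $\lambda(\{1\})=0$, and put $\Lambda=\int\sigma^{-2}d\lambda$. For small $v>0$, the measure $\nu=v\sigma^{-2}\lambda+(1-v\Lambda)\delta_1$ is a scalar model with $\E\sigma^2=v$. Take a test with $N_\nu<\kappa'D_\nu$ and $a\ge0$, and write $R=\int R_t(c,s)\,d\lambda$. The triangle inequality in $L^2$ and the formula for $D_\nu$ give
\[
\frac{N_\nu}v\ge\big(\sqrt R-\sqrt\Lambda|a-1|\big)_+^2+\frac{1-v\Lambda}v(a-1)^2,\qquad
\frac{D_\nu}v\le\frac{(a-1)^2}v+S(c,s).
\]
By the Cauchy--Schwarz inequality, for $v$ small enough,
\begin{equation}\label{eq:anchor}
R<\Big(1+\frac{v\Lambda}{1-v\Lambda-\kappa'}\Big)\kappa'S(c,s)\le\kappa''S(c,s).
\end{equation}
Applying \eqref{eq:near} to point masses shows that \eqref{eq:anchor} bounds $S(c,s)$ below by an absolute constant. To bound it above, we claim that
\begin{equation}\label{eq:far}
R_t(c,s)\ge(1-2/\pi)s^2+\tfrac12(|c|-1)_+^2.
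\end{equation}
For $X=z+g$ with $z\ge0$, the derivative of $\operatorname{Var}|X|$ in $z$ is $2\operatorname{Cov}(|X|,\sign X)$. This is nonnegative, because $\E[\sign X\mid|X|]=\tanh(z|X|)$ is nondecreasing in $|X|$. Hence $\operatorname{Var}|z+g|\ge1-2/\pi$ for all $z$, and the variance of $|U|$ given $(t,f)$ supplies the first term of \eqref{eq:far}. On the event $f=-1$, which has probability $(1-t)/2$, Jensen's inequality gives $\E_g|U|-1\ge(|c|-1)(1+t)$. The squared bias therefore supplies the second term.

Since $1-2/\pi>0.35$, \eqref{eq:anchor} and \eqref{eq:far} confine $(c,s)$ to a fixed bounded set. The function $\sqrt{R_t}$ is $1$-Lipschitz, so rounding to a net gives $\Theta_2$ and $\Delta_2$. If $\lambda$ has an atom at $1$, move it to $t<1$ and let $t\uparrow1$. As $\Theta_2$ is finite, one pair works along a subsequence, and hence in the limit.
\end{proof}

\subsection{Matrix multiplicative weights}
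The coordinates of $\B$ in \eqref{eq:B} are inner products with positive semidefinite matrices that sum to $\BA^\top\BA\preceq\BI$. In particular, $\|\B^\top(\bom)\|\le1$ whenever $\|\bom\|_\infty\le1$.

\begin{lemma}\label{lem:mmw}
Let $\rho,p_0\in(0,1)$. With $O_{\rho,p_0}(\log^2n)$ products one can compute $\bom$ and $\bar\BP\succeq0$ with $\|\bom\|_\infty\le1$ and $\tr\bar\BP\le1$ that have the following property. If no $\BP\succeq0$ satisfies
\begin{equation}\label{eq:spread}
\|\B(\BP)-\bw\|_1+\|\BP\|_F^2\le\rho,
\end{equation}
then with probability at least $1-p_0$,
\begin{equation}\label{eq:sep}
\la\bom,\bw-\B(\bh\bh^\top)\ra+\bh^\top\bar\BP\bh\ge\rho/2\qquad\text{for all }\|\bh\|\le1.
\end{equation}
\end{lemma}
\begin{proof}
Let $\eta=\rho/32$ and $T=\lceil8\log(n+1)/(\eta\rho)\rceil$, and let $\ell$ be a large constant. Start from $\BM_0=\bm0$. For $0\le j<T$, draw a fresh standard Gaussian $\bm\Xi_j\in\R^{n\times\ell}$ and set
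\begin{gather*}
\BS_j=\tfrac1\ell\bm E_j\bm\Xi_j\bm\Xi_j^\top\bm E_j,\qquad
\hat\BP_j=\frac{\BS_j}{1+\tr\BS_j},\qquad\bom_j=\sign\big(\bw-\B(\hat\BP_j)\big),\\
\BG_j=\B^\top(\bom_j)-\hat\BP_j,\qquad\BM_{j+1}=\BM_j+\eta\BG_j.
\end{gather*}
Here $\bm E_j$ is a Taylor polynomial of $e^{\BM_j/2}$ with $\|\bm E_j^2-e^{\BM_j}\|_*\le\ell^{-1/2}$. Since $\|\BM_j\|\le2\eta T$, degree $O(\log n)$ suffices. The matrix $\BM_j$ is $\BA^\top\operatorname{diag}(\cdot)\BA$ minus a known low rank matrix, so applying it costs two products. The total is $O(\log^2n)$ products. Output the averages $\bom$ of the $\bom_j$ and $\bar\BP$ of the $\hat\BP_j$.

Put $\Phi_j=1+\tr e^{\BM_j}$ and $\BP_j=e^{\BM_j}/\Phi_j$. The Golden--Thompson inequality and $\|\BG_j\|\le2$ give $\Phi_{j+1}\le\Phi_j(1+\eta\la\BG_j,\BP_j\ra+4\eta^2)$. For $\|\bh\|\le1$ we have $\log\Phi_T\ge\bh^\top\BM_T\bh$. Therefore
\begin{equation}\label{eq:regret}
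\frac1T\sum_j\bh^\top\BG_j\bh\le\frac1T\sum_j\la\BG_j,\BP_j\ra+\frac\rho4.
\end{equation}
Because $\hat\BP_j$ violates \eqref{eq:spread}, $\la\BG_j,\hat\BP_j\ra\le\la\bom_j,\bw\ra-\rho$. Moreover,
\[
\la\BG_j,\BP_j-\hat\BP_j\ra\le e_j:=\|\B(\BP_j-\hat\BP_j)\|_1+\|\BP_j-\hat\BP_j\|_F.
\]
Given the past, $\BS_j$ has mean $\bm\Sigma=\bm E_j^2$, with $\tr\bm\Sigma\le\Phi_j$. Computing second moments gives
\[
\E|\la\BZ,\BS_j-\bm\Sigma\ra|\le\sqrt{2/\ell}\,\la\BZ,\bm\Sigma\ra\quad(\BZ\succeq0),\qquad
\E\|\BS_j-\bm\Sigma\|_F\le\sqrt{2/\ell}\,\tr\bm\Sigma.
\]
Together with the identity $\Phi_j(\hat\BP_j-\BP_j)=(\BS_j-e^{\BM_j})-\hat\BP_j\tr(\BS_j-e^{\BM_j})$, this yields $\E e_j=O(\ell^{-1/2})$. For large $\ell$, Markov's inequality shows that the average of the $e_j$ is at most $\rho/4$ with probability at least $1-p_0$. Substitution into \eqref{eq:regret} proves \eqref{eq:sep}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:progress}}\label{sec:progress}
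Let $\kappa=\beta^{-2}\in(\kappa_\star,1]$, $\bff=\BA\bx$, $\bh=\bx-\bp$ and $\br=\BA\bh=\bff-\bmu$. Then $r_0\le\|\br\|\le1$ with $r_0=1/(2\beta^4)$, and $\|\bd\|\le1$. Definition \eqref{eq:cond} implies
\begin{equation}\label{eq:stable}
\res(\bz)^2\ge\kappa\dist(\BA\bz,\bff)^2\qquad\text{for all }\bz.
\end{equation}

\paragraph{Choice of constants}
Take $\Theta_2,\Delta_2$ from Lemma~\ref{lem:tests}(b). Choose $B_0$ so that $3\max_{\Theta_2}S^2/B_0^2\le\Delta_2r_0^2/2$. Take $\Theta_1,\Delta_1$ from part (a) with $v_0=r_0^2/(2B_0^2)$, and put $\Theta=\Theta_1\cup(\{1\}\times\Theta_2)$. We then choose $\tau$, $\rho$ and $\delta$ sufficiently small, in that order. In this proof, $o(1)$ denotes a quantity of absolute value at most $C\tau+C_\tau\rho^{1/4}$, where $C$ depends only on $\beta$ and $C_\tau$ only on $\beta,\tau$.

The truncation rule ensures $\|\bb_I\|\le\max(B_0,1/\tau)$. Also $\|\bmu_I\|\le\|\bb_I\|+1$ and $|\psi_k^\theta|\le Cb_k$. So every listed vector has norm at most $C_\tau$ before normalization. It suffices to find one whose inner product with $\bh$ is at least $\rho/16$ in absolute value.

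Fix the grid value $W$ obtained by rounding $\|\br_J\|^2$ down.

\paragraph{If \eqref{eq:spread} has no solution}
Since $b_k^2-\mu_k^2-r_k^2=2\mu_kr_k$, Lemma~\ref{lem:mmw} gives, with probability at least $1-p_0$,
\[
2\Big\la\sum_{k\in I}\omega_k\mu_k\ba_k,\bh\Big\ra+\bh^\top\bar\BP\bh\ge\rho/4.
\]
If the first term is at least $\rho/8$, we are done. Otherwise $\bh^\top\bar\BP\bh\ge\rho/8$. Eigenvalues below $\rho/16$ contribute at most $\rho/16$ to this form. As $\tr\bar\BP\le1$, one of the at most $16/\rho$ listed eigenvectors has $\la\bv,\bh\ra^2\ge\rho/16$.

\paragraph{If \eqref{eq:spread} has a solution $\BP$}
We show that a vector from step 2 works. Suppose instead that
\begin{equation}\label{eq:calib}
|\la\bd_J,\br\ra|,\quad|\la\tilde\bmu,\br\ra|,\quad|\la\bm\psi^\theta,\br\ra|\ \le\ \rho\qquad(\theta\in\Theta).
\end{equation}
Let $\varsigma_k=(\ba_k^\top\BP\ba_k)^{1/2}$. For $k\in I$, both $(\mu_k-\tilde\mu_k)^2$ and $(\varsigma_k-\tilde\sigma_k)^2$ are at most $|\varsigma_k^2-w_k|$. Hence
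\begin{equation}\label{eq:close}
\|\bmu_I-\tilde\bmu\|^2\le\rho,\qquad\|\bm\varsigma_I-\tilde{\bm\sigma}\|^2\le\rho,\qquad\big|\|\bm\varsigma_J\|^2-W\big|\le\rho.
\end{equation}
Put $V=\|\tilde{\bm\sigma}\|^2+W$. The identity $\|\bff_I-\tilde\bmu\|^2=\|\tilde{\bm\sigma}\|^2-2\la\tilde\bmu,\bff_I-\tilde\bmu\ra$, with \eqref{eq:calib} and \eqref{eq:close}, gives
\begin{equation}\label{eq:V}
\|\br\|^2=V+o(1),\qquad\|\bm\varsigma\|^2=V+o(1).
\end{equation}
For $\theta=(a,c,s)\in\Theta$, consider the random vector $\bz=a\bp+c\bh+s\bze$ with $\bze\sim\N(0,\BP)$, and let $\bu=\BA\bz$. The coordinate $u_k$ has the law of $a\mu_k+cr_k+s\varsigma_kg$. On the two points $\pm b_k$ we can write $\Psi^\theta_k(f)=\bar\Psi_k+\psi_k^\theta(f-\tilde\mu_k)$. Here $\bar\Psi_k$ is the mean of $\Psi_k^\theta$ under the distribution on $\{\pm b_k\}$ with mean $\tilde\mu_k$. By \eqref{eq:close} and \eqref{eq:calib},
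\begin{equation}\label{eq:NI}
\sum_{k\in I}\E(|u_k|-b_k)^2=\sum_{k\in I}\Psi_k^\theta(f_k)+o(1)=\sum_{k\in I}\bar\Psi_k+o(1).
\end{equation}
Write $t_k=\tilde\mu_k/b_k$. Rows with $b_k=0$ have zero weight in the measures below. We now choose $\theta$ so that the expectation of \eqref{eq:stable} fails.

\medskip\noindent\emph{Case 1: $\|\bb\|\le B_0$.}
Here $J=\emptyset$ and $W=0$. The model $\nu=\|\bb\|^{-2}\sum_kb_k^2\delta_{t_k}$ has $q=\|\tilde\bmu\|^2/\|\bb\|^2$ and $v=V/\|\bb\|^2\ge v_0$. Choose $\theta\in\Theta_1$ by Lemma~\ref{lem:tests}(a). Equation \eqref{eq:NI} says that $\E\res(\bz)^2=\|\bb\|^2N_\nu(\theta)+o(1)$. Next,
\[
\E\|\bu\pm\bff\|^2=\|(a\pm1)\bmu+(c\pm1)\br\|^2+s^2\|\bm\varsigma\|^2,
\]
and $\la\bmu,\br\ra=o(1)$. The standard deviation of $\la\bu,\bff\ra$ is at most $|s|\|\BP\|^{1/2}B_0=o(1)$. Since $\dist(\bu,\bff)^2=\|\bu\|^2+\|\bff\|^2-2|\la\bu,\bff\ra|$, it follows from \eqref{eq:V} that $\E\dist(\bu,\bff)^2=\|\bb\|^2D_\nu(\theta)+o(1)$. Thus \eqref{eq:stable} gives $\Delta_1\|\bb\|^2\le o(1)$. This is impossible, because $\|\bb\|^2\ge V\ge r_0^2/2$.

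\medskip\noindent\emph{Case 2: $\|\bb\|>B_0$.}
Apply Lemma~\ref{lem:tests}(b) to $\lambda=V^{-1}(\sum_{k\in I}\tilde\sigma_k^2\delta_{t_k}+W\delta_1)$, and use $\theta=(1,c,s)$. Then $\bar\Psi_k=\tilde\sigma_k^2R_{t_k}(c,s)$ on $I$.

To treat $J$, let $F=\{k\in J:f_k<0\}$. On $J\setminus F$ we have $r_k=d_k$. On $F$ we have $r_k=d_k-2b_k$ and $|r_k|\ge b_k$. Consequently
\[
\|\bd_J\|^2=\la\bd_J,\br\ra+2\sum_{k\in F}b_kd_k\le\rho+2\tau.
\]
Jensen's inequality gives $\E|u_k|\ge|\mu_k+cr_k|$, so
\[
\E(|u_k|-b_k)^2\le(|\mu_k+cr_k|-b_k)^2+s^2\varsigma_k^2.
\]
On $J\setminus F$, the first term is at most $(1-c)^2d_k^2$. On $F$ it is at most $(\min(|c|,|1-c|)^2+C\tau)r_k^2$, since $|d_k|\le\tau b_k$. The rows in $J$ therefore contribute at most $WR_1(c,s)+o(1)$. With \eqref{eq:NI}, we obtain
\begin{equation}\label{eq:N2}
\E\res(\bz)^2\le V\int R_t(c,s)\,d\lambda+o(1)\le\kappa VS(c,s)-\Delta_2r_0^2+o(1).
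\end{equation}
By \eqref{eq:V}, $\E\|\bu-\bff\|^2=VS(c,s)+o(1)$. We have $\dist(\bu,\bff)=\|\bu-\bff\|$ whenever $\|\bu-\bff\|\le B_0$. Also $\E\|\bu-\bff\|^4\le3(\E\|\bu-\bff\|^2)^2$, as for any Gaussian vector. Hence
\[
\E\dist(\bu,\bff)^2\ge\E\|\bu-\bff\|^2-B_0^{-2}\,\E\|\bu-\bff\|^4\ge VS(c,s)-\tfrac12\Delta_2r_0^2+o(1).
\]
This and \eqref{eq:N2} contradict \eqref{eq:stable}. The choices of $\tau,\rho,\delta$ did not depend on $p_0$, so the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:hidden}}
We may assume that $\eta$ is small and, by conditioning on its randomness, that the algorithm is deterministic. Constants $C,c_1$ below depend only on $K,C_0$. Append the output as a last query to $\BB$, and insert idle queries so that odd steps use $\BB^\top$ and even steps use $\BB$. This gives $k\le3cn$ steps. We will choose $c$ after $\eta$, with $k\le\eta n$.

\paragraph{An equivalent process}
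Each step $j$ produces a unit vector $\bv_j$ orthogonal to $\bv_1,\dots,\bv_{j-1}$, and we reveal $\BB\bv_j$. At an even step, $\bv_j$ is the query, orthogonalized against the earlier vectors. At an odd step, the query $\bw_j$ may be taken to be a unit vector orthogonal to the earlier odd queries. We then write the component of $\BB^\top\bw_j$ orthogonal to $\bv_1,\dots,\bv_{j-1}$ as $\rho_j\bv_j$ with $\rho_j>0$. Its other component is already known.

Let $H_j=\{\bv_1,\dots,\bv_j\}^\perp$, and let $\be_j$ be the normalized projection of $\be$ onto $H_j$. Write
\[
\be_{j-1}=\alpha_j\bv_j+\bar\alpha_j\be_j,\qquad\bar\alpha_j=(1-\alpha_j^2)^{1/2}.
\]
Let $\bm\Pi_j$ project onto the orthogonal complement of the odd queries up to step $j$. We claim that the interaction can be generated as follows, starting from $\bs_0=\bu$.
\begin{itemize}
\item At an even step, $\alpha_j$ is an independent copy of one coordinate of a uniform unit vector in $\R^{n-j+1}$.
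\item At an odd step, put $\xi_j=\la\bw_j,\bs_{j-1}\ra$. Then $\rho_j^2=\xi_j^2+Y_j$ with an independent $Y_j\sim\chi^2_{n-j}$, and $\alpha_j=\xi_j/\rho_j$. The vector $\bv_j$ is an independent uniform unit vector in $H_{j-1}$.
\item At every step, for a fresh $\bg_j\sim\N(0,\BI_m)$,
\begin{equation}\label{eq:rot}
\bo_j=\alpha_j\bs_{j-1}+\bar\alpha_j\bg_j,\qquad\bs_j=\bar\alpha_j\bs_{j-1}-\alpha_j\bg_j.
\end{equation}
The product $\BB\bv_j$ is $\bm\Pi_j\bo_j$ at even steps and $\rho_j\bw_j+\bm\Pi_j\bo_j$ at odd steps.
\end{itemize}
The induction hypothesis is that, given the variables generated up to step $j$, the vector $\be_j$ is uniform on the sphere of $H_j$, and $\BB$ acts on $H_j$ as
\[
\bm\Pi_j\big(\bs_j\be_j^\top+\BG_j(\BI-\be_j\be_j^\top)\big)
\]
with an independent standard Gaussian map $\BG_j$. At an even step, take $\bg_j=\BG_{j-1}(\bar\alpha_j\bv_j-\alpha_j\be_j)$. This gives \eqref{eq:rot} and leaves the Gaussian map on $\{\bv_j,\be_j\}^\perp$ unexposed. At an odd step, $\rho_j\bv_j$ is $\xi_j\be_{j-1}$ plus a standard Gaussian vector in $H_{j-1}\cap\be_{j-1}^\perp$. By rotation invariance, $(\bv_j,\be_j)$ is a uniform orthonormal pair independent of $\rho_j$. Only the row $\bw_j^\top\BG_{j-1}$ has been used, so the argument for even steps applies to the remaining rows. The component of $\bg_j$ along $\bw_j$ is drawn afresh, which is harmless because $\bm\Pi_j$ removes it. This proves the claim.

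Call the sequence of all $\bv_j,\rho_j,\bo_j$ the \emph{record}. It determines everything the algorithm sees. Put $\omega_j=\prod_{i\le j}\bar\alpha_i$ and $\vartheta_j=\alpha_j\omega_{j-1}=\la\be,\bv_j\ra$. Then $\omega_j^2=1-\sum_{i\le j}\vartheta_i^2$, and \eqref{eq:rot} gives
\begin{equation}\label{eq:two}
\omega_j\bs_j=\bu-\sum_{i\le j}\vartheta_i\bo_i,\qquad
\frac{\bs_j}{\omega_j}=\bu-\sum_{i\le j}\frac{\alpha_i}{\omega_i}\bg_i.
\end{equation}
We must show that $\sum_{j\le k}\vartheta_j^2\le\eta$ with probability at least $0.95$.

\paragraph{Typical events}
Define a norm on $\R^m$, which dominates the Euclidean norm, by
\[
\|\bz\|_\circ=\inf\big\{\eta^{-1/4}\|\bz'\|+m^{1/6}\|\bz''\|_3:\ \bz=\bz'+\bz''\big\}.
\]
Let $\bm\Gamma$ have entries $\la\bw_j,\bg_i\ra$ for odd $j\le i$, and zeros elsewhere. For small $c$ and large $n$, the following hold together with probability at least $0.96$:
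\begin{enumerate}
\item[(E1)] $\|\bu\|^2\ge(1-\eta)m$, and $|Y_j-n|\le2\eta n$ for all odd $j$;
\item[(E2)] $\sum_{j\text{ even}}\alpha_j^2\le\eta/2$ and $\|\bm\Gamma\|\le\sqrt n/8$;
\item[(E3)] $\|\sum_jz_j\bo_j\|_\circ\le C\sqrt m\|\bz\|$ for all $\bz\in\R^k$.
\end{enumerate}
The first follows from Hoeffding's inequality and chi-square tail bounds. For the second, $\E\sum_{j\text{ even}}\alpha_j^2\le2k/n$. The nonzero entries of $\bm\Gamma$ are independent standard Gaussians in a fixed pattern, so $\E\|\bm\Gamma\|\le2\sqrt k$. Now apply Markov's inequality. For the third, \eqref{eq:rot} shows that $[\bo_1,\dots,\bo_k,\bs_k]$ is $[\bu,\bg_1,\dots,\bg_k]$ times an orthogonal matrix. By Chevet's inequality \cite{LT}, the expected norm of the latter matrix from $\ell_2$ to $\|\cdot\|_\circ$ is at most $K\sqrt m+C(\E\|\bg_1\|_\circ+\eta^{-1/4}\sqrt k)\le C\sqrt m$. Markov's inequality applies again.

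Suppose that these events hold and $\sum_j\vartheta_j^2>\eta$. At an odd step, $\vartheta_j^2\le2\omega_{j-1}^2\xi_j^2/n$. So there is a first odd index $l$ with
\[
\sum_{j\le l,\ j\text{ odd}}\omega_{j-1}^2\xi_j^2>\eta n/4.
\]
Put $\bvt=(\vartheta_j)_{j<l}$, $\omega=\omega_{l-1}$ and $\bmu=\sum_{j<l}\vartheta_j\bo_j$. By minimality of $l$,
\begin{equation}\label{eq:F1}
\|\bvt\|^2\le\eta,\qquad\sum_{j<l,\ j\text{ odd}}\xi_j^2\le\eta n/2,\qquad
n/2\le\rho_j^2\le(1+3\eta)n\quad(j<l\text{ odd}).
\end{equation}
Let $\BW$ have the orthonormal columns $\bw_j$, for odd $j\le l$. By \eqref{eq:two},
\[
\omega^{-2}\la\bw_j,\bu-\bmu\ra=\frac{\xi_j}{\omega_{j-1}}-\sum_{j\le i<l}\Gamma_{ji}\frac{\alpha_i}{\omega_i}.
\]
The first terms form a vector of norm at least $\sqrt{\eta n}/2$. Since $|\alpha_i/\omega_i|\le2|\vartheta_i|$, the sums form a vector of norm at most $\sqrt{\eta n}/4$. Thus
\begin{equation}\label{eq:F2}
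\|\BW^\top(\bu-\bmu)\|\ge\sqrt{\eta n}/8.
\end{equation}
For fixed odd $l$, let $\mathcal F_l$ be the event that \eqref{eq:F1} and \eqref{eq:F2} hold, that $\|\bu\|^2\ge(1-\eta)m$, and that (E3) holds for the first $l-1$ vectors. It remains to show that each $\mathcal F_l$ has exponentially small probability.

\paragraph{Change of measure}
Draw $\bu$ and the even $\alpha_j$ in advance. The event $\mathcal F_l$ is determined by them and by the record of the first $l-1$ steps. Let $\mathbb Q$ be the law under which this record is independent of them, with independent $\bo_j\sim\N(0,\BI_m)$ and $\rho_j^2\sim\chi^2_{n-j+1}$, and with the same rules for $\bv_j$ and $\bw_j$.

By \eqref{eq:rot}, the conditional likelihood ratio of $\bo_j$ is $\bar\alpha_j^{-m}\exp((\|\bs_{j-1}\|^2-\|\bs_j\|^2)/2)$. These factors telescope. On $\mathcal F_l$, the logarithm of their product is
\[
-\frac m2\log\omega^2-\frac{\|\bvt\|^2\|\bu\|^2}{2\omega^2}+\frac{\la\bu,\bmu\ra-\|\bmu\|^2/2}{\omega^2}
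\le\la\bu,\bmu\ra-\frac{\|\bmu\|^2}2+Cn\eta^{3/2}.
\]
Here we used $-\log\omega^2\le\|\bvt\|^2/\omega^2$ and $\|\bmu\|\le C\sqrt{n\eta}$. With $N=n-j+1$, the likelihood ratio of $\rho_j$ is
\[
\frac{\sqrt2\,\Gamma(N/2)}{\rho_j\,\Gamma((N-1)/2)}\Big(1-\frac{\xi_j^2}{\rho_j^2}\Big)_+^{(N-3)/2}e^{\xi_j^2/2}\le\sqrt2\,e^{3\eta\xi_j^2}\qquad\text{on }\mathcal F_l.
\]
The total likelihood ratio on $\mathcal F_l$ is therefore at most $\exp(k+Cn\eta^{3/2}+\la\bu,\bmu\ra-\|\bmu\|^2/2)$.

The vector $\bvt$ depends on $\bu$. To remove this dependence, round it to an $\eta^{3/2}$-net $\mathcal M$ of the ball of radius $\sqrt\eta$, with $|\mathcal M|\le(3/\eta)^k$. This moves $\bmu$ by at most $C\sqrt n\,\eta^{3/2}$. Writing $\bmu(\bz)=\sum_{j<l}z_j\bo_j$, we get
\begin{equation}\label{eq:net}
\mathbb P(\mathcal F_l)\le e^{k+Cn\eta^{3/2}}\sum_{\bz\in\mathcal M}\E_{\mathbb Q}\Big[\mathbf 1_{\rm(E3)}\,e^{\la\bu,\bmu(\bz)\ra-\|\bmu(\bz)\|^2/2}\,
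\mathbf 1\big\{\|\BW^\top(\bu-\bmu(\bz))\|\ge\tfrac{\sqrt{\eta n}}{10}\big\}\Big].
\end{equation}

Fix $\bz$ and a record satisfying (E3). Under $\mathbb Q$, this fixes $\BW$ and $\bmu=\bmu(\bz)$ and leaves the law of $\bu$ unchanged. Let $\phi(r)=\min(|r|^3,r^2)$. Since $\phi(r+r')\le8r^2+8|r'|^3$, (E3) gives $\sum_i\phi(\mu_i)\le Cn\eta^{3/2}$. The functions $L_i(r)=\log\E e^{ru_i}$ have bounded second and third derivatives, with $L_i(0)=L_i'(0)=0$ and $L_i''(0)=1$. Hence
\[
|L_i(r)-r^2/2|+(L_i'(r)-r)^2\le C\phi(r).
\]
It follows that $\E e^{\la\bu,\bmu\ra-\|\bmu\|^2/2}\le e^{Cn\eta^{3/2}}$. Under the law tilted by $e^{\la\bu,\bmu\ra}$, the entries of $\bu$ remain independent and bounded. Their mean vector is within $C\sqrt n\,\eta^{3/4}\le\sqrt{\eta n}/20$ of $\bmu$. Hoeffding's inequality, applied on a $1/2$-net of the unit sphere in the range of $\BW$, bounds the tilted probability of the last event in \eqref{eq:net} by $5^ke^{-c_1\eta n}$. Altogether,
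\[
\mathbb P(\mathcal F_l)\le\exp\big(k\log(C/\eta)+Cn\eta^{3/2}-c_1\eta n\big).
\]
Choose $\eta$ small and then $c$ small, so that this is at most $e^{-c_1\eta n/2}$. A union bound over $l$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:hard}}
Condition on $\be$. The rows $\sqrt m\,\ba_k$ are i.i.d., isotropic and subgaussian, with a constant depending on $\nu$. For each $\bz$, the pair $(\sqrt m\,\ba_k^\top\bz,f_k)$ has the law of $(U,f)$ for a test with $D_\nu=\dist(\bz,\bx)^2$. Thus
\[
\E\res(\bz)^2\ge\kappa(\nu)\dist(\bz,\bx)^2.
\]
Fix a small $\eta>0$. For large $C$, the singular values of $\BA$ lie in $[1-\eta,1+\eta]$ with probability tending to one \cite{Ver}.

Choose the sign of $\bz$ so that $\bz=\bx+(2/\lambda)\bh$, where $\|\bh\|=1$ and $2/\lambda=\dist(\bz,\bx)$. With $X_k=f_k\sqrt m\,\ba_k^\top\bh$,
\[
\frac{\res(\bz)}{\dist(\bz,\bx)}=F(\bh,\lambda):=\Big(\frac1m\sum_k\min(|X_k|,|X_k+\lambda|)^2\Big)^{1/2}.
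\]
The summands are uniformly subexponential. When $\|\BA\|\le2$, both $F$ and $(\E F^2)^{1/2}$ are $2$-Lipschitz in each argument. Apply Bernstein's inequality on a net of $S^{n-1}\times[0,4\sqrt m]$ of size $e^{O_\eta(n)}\sqrt m$. For large $C$, it gives $F\ge(\E F^2)^{1/2}-\eta$ on this whole set, with probability tending to one. For $\lambda>4\sqrt m$ we have $|X_k|\le\lambda/2$, so $F=\|\BA\bh\|\ge1-\eta$. Hence $\beta(\BA,\bx)\le(1+\eta)/(\sqrt{\kappa(\nu)}-\eta)$, which is at most $\beta$ for small $\eta$.\qed

\subsection{Proof of Proposition~\ref{prop:lift}}
For small $\eta>0$, let $\BC\in\R^{5\times3}$ have the rows
\[
(\sqrt2,0,0),\quad(\eta+\eta^7,1,\eta),\quad(\eta+\eta^7,-1,\eta),\quad(\eta^4+\eta^6,\eta,1),\quad(\eta^6,0,1).
\]
Let $\bx_0=(1,0,0)^\top$ and $\bb=\BC\bx_0$. Each row $(c_1,c_2,c_3)$ satisfies $c_1c_3=\eta^2c_2^2+\eta^6c_3^2$. So on the rows, $c_1^2$ agrees with the positive definite form $c_1^2-\eta^6c_1c_3+\eta^{12}c_3^2+\eta^8c_2^2$. This gives a second feasible matrix.

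We have $\BC=\BC_0+O(\eta)$ with $\BC_0^\top\BC_0=2\BI$. Write a competitor, up to sign, as $\bx_0+\bh$ with $h_1\ge-1$. Its residual in row $k$ is $\min(|r_k|,|r_k+2b_k|)$, where $\br=\BC\bh$. Replacing $\br$ by $\BC_0\bh$ changes this by $O(\eta\|\bh\|)$. After the replacement, row 1 has residual $\sqrt2|h_1|$, and one of rows 2 and 3 has residual $|h_2|$. If $|h_3|\le b_4$, row 4 has residual $|h_3|$. Otherwise row 5 has residual at least $(1-2\eta^2)|h_3|$. The total residual is therefore at least $(2^{-1/2}-O(\eta))\|\BC\bh\|$.

Now take $\BA=\BC(\BC^\top\BC)^{-1/2}$ and $\bx=(\BC^\top\BC)^{1/2}\bx_0$. Then $\beta(\BA,\bx)\le\sqrt2+O(\eta)$, and the change of variables preserves the two feasible matrices. Since $\BA^\top\BA=\BI$, every feasible matrix has trace $\|\by\|_1$.\qed

\section{Conclusion and future directions}\label{sec:end}
For real phaseless equations, a bound $\beta$ on the condition number at the solution guarantees a solver using polylogarithmically many products when $\beta<\beta_\star$. When $\beta>\beta_\star$, linearly many products are needed in the worst case. Several questions remain open.
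\begin{itemize}
\item We have not evaluated \eqref{eq:star} beyond the bounds $\sqrt3\le\beta_\star<2.225$, and we do not settle the case $\beta=\beta_\star$.
\item Below the threshold, we do not know whether $\log^2n$ is necessary, or how the best constant grows as $\beta\uparrow\beta_\star$. It would be useful to reach the threshold by a Riemannian iteration of bounded rank, with no tree search.
\item The proof uses that a real measurement of known modulus takes only two values. The complex case needs a larger family of scalar models.
\end{itemize}

\end{document}
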